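# A Short Proof of a Corrected Optimality Bound for Sparse Random Projections of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection can replace the $n\times n$ variable of a semidefinite program by a $k\times k$ one. Guedes-Ayala, Poirion, Schewe and Takeda state a bound on the resulting loss of optimality for a sparse Gaussian projector of density $\gamma$. We show that their theorem is false as stated, and we give a short, elementary proof of a corrected version. We recover their inequality, with the same error term, under two changes. The exponent $\epsilon^2k^5\gamma^4$ in the failure probability becomes $\epsilon^2k\gamma$, and $k$ must be at least $\tau/\epsilon$, where $\tau$ is the largest ratio of absolute trace to Frobenius norm among the data matrices. For smaller $k$ we obtain a bound with one explicit trace term. An example with a single constraint shows that neither change can be avoided.

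## 1. Introduction

Random projections (RPs) compress high-dimensional data by multiplying it by a random matrix with few rows. In optimization they have been used to aggregate the constraints of linear programs [13] and conic programs [8], and to reduce the number of variables of quadratic programs [4]. Dey and Xu [5] recently shortened the analysis of constraint aggregation by combining Lagrangian duality with generic chaining. Lower bounds on the loss for linear programs are given in [12].

In semidefinite programming (SDP), the natural object to compress is the matrix variable. Bluhm and Stilck França [3] do this with the map $A\mapsto PAP^\top$, and bound the error by the nuclear norms of the data and of a solution. Guedes-Ayala, Poirion, Schewe and Takeda [6] use the same map with the sparse projector of [4]. Building on a lemma from [9], their main result [6, Theorem 11] asserts a bound involving only the Frobenius norms of the data. Their argument starts from the matrix deviation inequality and passes through norms, inner products, quadratic forms and matrix inner products. It ends with an auxiliary pair of primal and dual programs.

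However, the map $A\mapsto PAP^\top$ is known to be biased. For dense Gaussian $P$, Swartworth and Woodruff [10] show that it shifts eigenvalues by about $\operatorname{Tr}(A)/k$. Hopkins, Raghavendra and Shetty [7, Section 6] assume zero trace when they bound the mean and variance of projected quadratic forms. The bound in [6] does not account for this bias.

In this paper we show that **Theorem 11 of [6] is false as stated, so it has no proof at its stated strength**, and we prove a corrected theorem by a shorter route. The proof consists of one moment estimate, one random split of the rows of $P$, and one Lagrangian inequality. Apart from elementary probability, the only result we quote is the conic duality theorem. The corrected theorem applies to the same programs as the original, and its probability bound no longer depends on any ranks.

The individual techniques are known. The moment estimate is of sparse Hanson–Wright type [14], and we prove the case we need. The random split is the usual decoupling device [11, Section 6.1]. Applying a moment bound once on each side of a matrix comes from the analysis of tensor product sketches [1]. Testing the projected problem with $PXP^\top$ goes back to [3], and direct Lagrangian arguments appear in [3, 5].

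Section 2 sets up the projected problem and recalls the claim of [6]. Section 3 proves two properties of the projector, and Section 4 deduces the feasibility and optimality bounds. Section 5 gives the counterexample.

## 2. The Projected Semidefinite Program

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, not all zero, and let $b,lb,ub\in\mathbb R^m$. We write $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$, and we denote the Frobenius and nuclear norms by $\|\cdot\|_F$ and $\|\cdot\|_*$. If $X\succeq0$, then $\|X\|_F\le\|X\|_*=\operatorname{Tr}X$.

As in [6], we work with the standard SDP in penalized form:

$$
\begin{aligned}
\min\quad&\langle C,X\rangle+ub^\top\bar\lambda-lb^\top\underline\lambda\\
\text{s.t.}\quad&\langle A_i,X\rangle+\bar\lambda_i-\underline\lambda_i=b_i,\quad i=1,\dots,m,\\
&X\succeq0,\quad\bar\lambda\ge0,\quad\underline\lambda\ge0.
\end{aligned}\tag{$\mathcal P_\lambda$}
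$$

Throughout, $(X^*,\bar\lambda^*,\underline\lambda^*)$ is a fixed optimal solution, and $\sigma(\cdot)$ denotes an optimal value.

The projector $P\in\mathbb R^{k\times n}$ has independent entries. Each is a centered Gaussian of variance $1/(k\gamma)$ with probability $\gamma\in(0,1]$, and is zero otherwise. The projected problem $(\mathcal{RP}_\lambda)$ is obtained by replacing $C$ and $A_i$ with $PCP^\top$ and $PA_iP^\top$, and $X$ with a $k\times k$ variable $Y\succeq0$. Its dual is

$$
\max\ b^\top z\quad\text{s.t.}\quad P\Big(C-\sum_{i=1}^m z_iA_i\Big)P^\top\succeq0,\quad lb\le z\le ub.\tag{$\mathcal{RD}_\lambda$}
$$

Multiplying $P$ by a nonzero scalar changes neither $\sigma(\mathcal{RP}_\lambda)$ nor the dual problem. The different normalizations of $P$ that appear in [6] are therefore equivalent for our purposes.

**Proposition 1.** *For every $P$, the problem $(\mathcal{RD}_\lambda)$ has an optimal solution, and each optimal solution $z^*$ satisfies*
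$$\sigma(\mathcal P_\lambda)\le\sigma(\mathcal{RP}_\lambda)=b^\top z^*.$$

*Proof.* The map $Y\mapsto P^\top YP$ sends feasible points of $(\mathcal{RP}_\lambda)$ to feasible points of $(\mathcal P_\lambda)$ of equal cost. This gives the inequality and shows that $(\mathcal{RP}_\lambda)$ is bounded below. It is also strictly feasible: take $Y=I_k$ and positive $\bar\lambda_i,\underline\lambda_i$ with the required differences. By the conic duality theorem [2, Theorem 2.4.1], a strictly feasible conic program that is bounded below has a solvable dual with the same value. ∎

For $\epsilon\in(0,1)$, put
$$E=3\epsilon\|X^*\|_*\Big(\|C\|_F+\sum_{i=1}^m|z_i^*|\,\|A_i\|_F\Big).$$
Theorem 11 of [6] claims that

$$\sigma(\mathcal{RP}_\lambda)-E\le\sigma(\mathcal P_\lambda)\le\sigma(\mathcal{RP}_\lambda)\tag{1}$$

holds with probability at least

$$1-8r\,e^{-\mathcal C\epsilon^2k^5\gamma^4},\qquad r=\operatorname{rank}(X^*)\Big(\operatorname{rank}C+\sum_{i=1}^m\operatorname{rank}A_i\Big),\tag{2}$$

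where $\mathcal C>0$ is a universal constant. The printed formula for $E$ omits the factor $\epsilon$ when $z_i^*<0$. We use the smaller quantity above, which is the one in the proof in [6]. Our bounds and our counterexample apply to both readings.

## 3. Two Properties of the Sparse Projector

Let $p_1^\top,\dots,p_k^\top$ be the rows of $P$. For $T\subseteq\{1,\dots,k\}$, define
$$W_j=p_jp_j^\top-\frac1kI_n,\qquad W_T=\sum_{j\in T}W_j,\qquad W=\sum_{j=1}^kW_j=P^\top P-I_n.$$
For a real random variable $V$ we write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The distribution of the rows enters the upper bounds only through the following estimate.

**Lemma 1.** *Let $2\le q\le k\gamma$ and $\kappa=3\sqrt{q/(k\gamma)}$. For every fixed $M\in\mathbb R^{n\times n}$ and every $T$,*
$$\|\langle M,W_T\rangle\|_q\le\kappa\|M\|_F.$$

*Proof.* Since $W_T$ is symmetric, we may assume that $M$ is symmetric and $\|M\|_F=1$. Put $N=k\gamma$. Each $\sqrt N p_j$ is distributed as $Dg$, where $g$ is a standard Gaussian vector and $D$ is an independent diagonal matrix with independent Bernoulli$(\gamma)$ entries $\delta_\alpha$.

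Let $K$ be symmetric with $\|K\|_F\le1/4$, and let $\mu_\alpha$ be the eigenvalues of $DKD$. As $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\mathbb E_g\,e^{g^\top DKDg}=\prod_\alpha(1-2\mu_\alpha)^{-1/2}\le e^{\operatorname{Tr}(DKD)+2\|DKD\|_F^2}\le e^{\sum_\alpha\delta_\alpha c_\alpha},$$
where $c_\alpha=K_{\alpha\alpha}+2\|Ke_\alpha\|^2$. We have $|c_\alpha|\le\frac32\|Ke_\alpha\|\le1$, so
$$\mathbb E\,e^{\delta_\alpha c_\alpha}=1+\gamma(e^{c_\alpha}-1)\le e^{\gamma(c_\alpha+c_\alpha^2)}.$$
Multiplying over $\alpha$ gives
$$\mathbb E\,e^{g^\top DKDg-\gamma\operatorname{Tr}K}\le e^{5\gamma\|K\|_F^2}.$$

Apply this to each row in $T$, with $K=\pm uM/N$ and $u=\sqrt{qN}/4\le N/4$. For $V=\langle M,W_T\rangle$ we get $\mathbb E\,e^{\pm uV}\le e^{5u^2/N}=e^{5q/16}$. Finally, $|V|^q\le(q/(eu))^qe^{u|V|}$, so
$$\|V\|_q\le\frac q{eu}\,2^{1/q}e^{5/16}\le4\sqrt2\,e^{-11/16}\sqrt{q/N}\le\kappa.\qquad∎$$

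For $X\succeq0$, let $\widehat X$ be the matrix $PXP^\top$ rescaled to have the same trace as $X$, with $\widehat X=0$ if $PXP^\top=0$. Thus $\widehat X\succeq0$. The next lemma shows that the off-diagonal entries of the projected matrices reproduce the original inner product, while the diagonal entries add a bias.

**Lemma 2.** *Fix $X\succeq0$, a symmetric matrix $A$ and $\epsilon\in(0,1)$. Set*
$$\Delta_X(A)=\langle PAP^\top,\widehat X\rangle-\langle A,X\rangle-\frac{\operatorname{Tr}A\,\operatorname{Tr}X}{k}.$$
*Then $|\Delta_X(A)|\le2\epsilon\|A\|_F\|X\|_*$ with probability at least $1-8e^{-\epsilon^2k\gamma/1600}$.*

*Proof.* By homogeneity we may assume $\|A\|_F=\operatorname{Tr}X=1$. Then $\|X\|_F\le1$, $\|AX\|_F\le1$, and $a=\langle A,X\rangle$ lies in $[-1,1]$. Let $q=\epsilon^2k\gamma/1600$. There is nothing to prove if $q<2$, because $8e^{-2}>1$. Otherwise Lemma 1 applies with $\kappa=3\epsilon/40$, and $1/k\le\kappa^2$.

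Write $B=PAP^\top$, $Y=PXP^\top$ and $t=\operatorname{Tr}Y=1+\langle X,W\rangle$. Let $\mathbb E_T$ denote the average over all subsets $T\subseteq\{1,\dots,k\}$.

*Diagonal entries.* Since $B_{jj}=\operatorname{Tr}(A)/k+\langle A,W_j\rangle$ and $Y_{jj}\ge0$,

$$\Big|\sum_jB_{jj}Y_{jj}-\frac{t\operatorname{Tr}A}{k}\Big|\le tH,\qquad H=\max_j|\langle A,W_j\rangle|.\tag{3}$$

Let $s_j=1$ if $j\in T$ and $s_j=-1$ otherwise. Then $W_j=\mathbb E_T[s_j(W_T-W_{T^c})]$, so $H\le\mathbb E_T|\langle A,W_T-W_{T^c}\rangle|$. Lemma 1 gives $\|H\|_q\le2\kappa$.

*Off-diagonal entries.* Substituting $p_jp_j^\top=I_n/k+W_j$ into $B_{jl}Y_{jl}=\operatorname{Tr}(Ap_jp_j^\top Xp_lp_l^\top)$ gives

$$R:=\sum_{j\ne l}B_{jl}Y_{jl}-ta=-\frac ak-a\langle X,W\rangle+2\Big(1-\frac1k\Big)\langle AX,W\rangle+\sum_{j\ne l}\operatorname{Tr}(AW_jXW_l).\tag{4}$$

For $j\ne l$, a quarter of all subsets contain $j$ but not $l$. The last sum therefore equals $4\,\mathbb E_T\langle AW_TX,W_{T^c}\rangle$. For fixed $T$, the matrices $W_T$ and $W_{T^c}$ are independent, and
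$$
\begin{aligned}
\|\langle AW_TX,W_{T^c}\rangle\|_q^2
&\le\kappa^2\,\big\|\,\|AW_TX\|_F\big\|_q^2\\
&\le\kappa^2\sum_{\alpha,\beta}\big\|(Ae_\alpha)^\top W_T(Xe_\beta)\big\|_q^2
\le\kappa^4\|A\|_F^2\|X\|_F^2.
\end{aligned}
$$
The first step is Lemma 1 conditionally on the rows in $T$. The second is the triangle inequality in $L^{q/2}$. The third is Lemma 1 with $M=(Ae_\alpha)(Xe_\beta)^\top$. Applying Lemma 1 also to the two linear terms in (4), we obtain
$$\|R\|_q\le\frac1k+3\kappa+4\kappa^2\le3\kappa+5\kappa^2\le\frac72\kappa.$$

*Adding the two parts.* If $t\ge1/2$, then $\widehat X=Y/t$, and (3) and (4) give $|\Delta_X(A)|\le H+2|R|$. We have
$$\big\|H+2|R|\big\|_q\le9\kappa\le\frac{2\epsilon}{e},\qquad\|t-1\|_q\le\kappa\le\frac1{2e}.$$
By Markov's inequality, each of the events $\{H+2|R|>2\epsilon\}$ and $\{t<1/2\}$ has probability at most $e^{-q}$. ∎

## 4. Corrected Feasibility and Optimality Bounds

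Let $\nu\le m+1$ be the number of nonzero matrices among $C,A_1,\dots,A_m$, and let $\tau$ be the largest value of $|\operatorname{Tr}M|/\|M\|_F$ among them. By the Cauchy–Schwarz inequality, $\tau$ is at most the square root of their largest rank. Approximate feasibility follows directly from Lemma 2.

**Theorem 3 (Approximate Feasibility).** *Suppose that $X\succeq0$ satisfies $\langle A_i,X\rangle=b_i$ for all $i$, and that $k\ge\tau/\epsilon$. With probability at least $1-8me^{-\epsilon^2k\gamma/1600}$,*
$$|\langle PA_iP^\top,\widehat X\rangle-b_i|\le3\epsilon\|A_i\|_F\operatorname{Tr}X,\qquad i=1,\dots,m.$$

*Proof.* Apply Lemma 2 to each $A_i$, and use $|\operatorname{Tr}A_i|/k\le\epsilon\|A_i\|_F$. ∎

The main theorem needs no condition on $k$.

**Theorem 4 (Approximate Optimality).** *Let $\epsilon\in(0,1)$. With probability at least $1-8\nu e^{-\epsilon^2k\gamma/1600}$, every optimal solution $z^*$ of $(\mathcal{RD}_\lambda)$ satisfies*
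$$0\le\sigma(\mathcal{RP}_\lambda)-\sigma(\mathcal P_\lambda)\le\frac23E+\frac{\|X^*\|_*\operatorname{Tr}S}{k},\qquad\text{where }S=C-\sum_{i=1}^mz_i^*A_i.$$

*Proof.* The first inequality is Proposition 1. The constraints of $(\mathcal P_\lambda)$ and the bounds $lb\le z^*\le ub$ give

$$\sigma(\mathcal P_\lambda)-b^\top z^*=\langle S,X^*\rangle+(ub-z^*)^\top\bar\lambda^*+(z^*-lb)^\top\underline\lambda^*\ge\langle S,X^*\rangle.\tag{5}$$

Here $b^\top z^*=\sigma(\mathcal{RP}_\lambda)$. Both $PSP^\top$ and $\widehat{X^*}$ are positive semidefinite, so their inner product is nonnegative. Hence
$$\sigma(\mathcal{RP}_\lambda)-\sigma(\mathcal P_\lambda)\le-\langle S,X^*\rangle\le\Delta_{X^*}(S)+\frac{\|X^*\|_*\operatorname{Tr}S}{k}.$$
With the stated probability, the bound of Lemma 2 holds for all of the fixed matrices $C,A_1,\dots,A_m$. On this event, linearity of $\Delta_{X^*}$ gives $\Delta_{X^*}(S)\le\frac23E$, however $z^*$ depends on $P$. ∎

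**Corollary 1.** *If $k\ge\tau/\epsilon$, then (1) holds with probability at least*
$$1-8\min\{r,m+1\}\,e^{-\epsilon^2k\gamma/1600}.$$

*Proof.* We have $\operatorname{Tr}S\le\tau\big(\|C\|_F+\sum_i|z_i^*|\,\|A_i\|_F\big)$, so the trace term in Theorem 4 is at most $E/3$. If $X^*\ne0$, then $\nu\le\min\{r,m+1\}$. If $X^*=0$, then (5) and Proposition 1 show that the two optimal values agree for every $P$. ∎

In particular, (1) holds with probability at least $1-\delta$ whenever
$$k\ge\max\Big\{\frac\tau\epsilon,\ \frac{1600}{\epsilon^2\gamma}\ln\frac{8(m+1)}\delta\Big\}.$$

The trace condition can be dropped for the MAXCUT relaxation with nonnegative weights, the leading application in [6]. There $C$ is the negative of a graph Laplacian and $A_i=e_ie_i^\top$, so $\operatorname{Tr}S\le\sum_i|z_i^*|$. Theorem 4 then gives (1) as soon as $k\ge1/\epsilon$, which holds whenever its probability bound is positive.

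## 5. Necessity of the Corrections

Consider the instance

$$m=1,\qquad C=-e_1e_1^\top,\qquad A_1=-I_n,\qquad b_1=-1,\qquad lb_1=0,\qquad ub_1=2.\tag{6}$$

It is the penalized form of minimizing $-X_{11}$ over positive semidefinite matrices of trace one. The cost of a feasible point is
$$-X_{11}+2\bar\lambda_1\ge-\operatorname{Tr}X+2\bar\lambda_1=-1+\bar\lambda_1+\underline\lambda_1.$$
So the optimal value is $-1$, attained only at $X^*=e_1e_1^\top$ with zero slacks. The primal and its dual are strictly feasible, and the optimal multiplier $1$ lies strictly between the bounds. For this instance $r=n+1$ and $\tau=\sqrt n$.

**Proposition 2.** *Let $0<\epsilon\le1/6$. For the instance (6), and for all $k$ and $\gamma$:*

*(a) if $n\ge\epsilon^{-2}$, then (1) holds with probability at most $8\epsilon k/\tau$;*

*(b) for every $n$, (1) fails with probability at least $(1-\gamma)^k$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of $P$, and put $\theta=\Pi_{11}=\|\Pi e_1\|^2$. The projected dual maximizes $-z$ over $z\in[0,2]$, subject to $z\|w\|^2\ge w_1^2$ for every $w$ in that row space. Thus $z^*=\theta$, and $\sigma(\mathcal{RP}_\lambda)=-\theta$ by Proposition 1. Since $z^*\ge0$, both readings of $E$ agree, and (1) is equivalent to

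$$1-\theta\le3\epsilon(1+\theta\sqrt n).\tag{7}$$

(a) The columns of $P$ are exchangeable and $\operatorname{Tr}\Pi\le k$, so $\mathbb E\theta\le k/n$. Inequality (7) implies
$$\tfrac12\le(1+3\epsilon\sqrt n)\,\theta\le4\epsilon\sqrt n\,\theta.$$
By Markov's inequality, this has probability at most $8\epsilon k/\sqrt n$.

(b) The first column of $P$ vanishes with probability $(1-\gamma)^k$. In that case $\theta=0$, and (7) is false. ∎

Part (a) disproves the claim of [6]. Fix $\gamma$, take $\epsilon=1/6$ and $n=k^4$, and let $k\to\infty$. The probability of (1) is at most $4/(3k)$, while (2) tends to one for every $\mathcal C>0$. The contradiction remains if $k^5$ is replaced by $k$. More generally, (a) shows that the condition $k\ge\tau/\epsilon$ in Corollary 1 is best possible up to a constant factor.

Part (b) shows that the exponent must change even under that condition. Take $\epsilon=1/6$, $n=2k$ and $k\ge72$, so that $k\ge\tau/\epsilon$. For $\gamma\le1/2$, the failure probability is at least $e^{-2k\gamma}$, while $r$ grows only linearly in $k$. For fixed $\epsilon$, the order $k\gamma$ of our exponent is therefore optimal.

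The two failures come from two separate steps in [6].

1. Lemma 7 of [6], adapted from [9, Lemma 3.3], has no trace term. For $A=I_n$ and $X=e_1e_1^\top$, it bounds $\langle PAP^\top,PXP^\top\rangle$ by $1+3\epsilon\sqrt n$. When $n=k^4$ and $k$ is large, Lemmas 1 and 2 show that this quantity has order $n/k$ with high probability.
2. The exponent $k^5\gamma^4$ comes from inserting a sub-gaussian norm of order $1/(k\gamma)$ into the matrix deviation inequality. That inequality requires isotropic rows, whose sub-gaussian norm is bounded below by an absolute constant.

## 6. Conclusion

The optimality theorem of [6] does not hold as stated, but its inequality is valid for $k\ge\tau/\epsilon$, with failure probability at most $8(m+1)e^{-\epsilon^2k\gamma/1600}$. Separating the diagonal and off-diagonal entries of the projected matrices both shortens the proof and exposes the missing trace term. The threshold on $k$ and the order $k\gamma$ of the exponent are optimal up to constants. We have not optimized the constant $1600$, and we make no claim that the factor $\epsilon^2$, which is the same as in [6], is optimal.

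## References

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. *Oblivious sketching of high-degree polynomial kernels.* arXiv:1909.01410, 2019.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.

[3] A. Bluhm and D. Stilck França. *Dimensionality reduction of SDPs through sketching.* Linear Algebra Appl. 563 (2019), 461–475.

[4] C. D'Ambrosio, L. Liberti, P.-L. Poirion and K. Vu. *Random projections for quadratic programs.* Math. Program. 183 (2020), 619–647.

[5] S. S. Dey and J. Xu. *Random projection with linear equalities and inequalities.* arXiv:2610.09324, 2026.

[6] M. Guedes-Ayala, P.-L. Poirion, L. Schewe and A. Takeda. *Sparse sub-gaussian random projections for semidefinite programming relaxations.* arXiv:2406.14249, version of June 2024.

[7] S. B. Hopkins, P. Raghavendra and A. Shetty. *Matrix discrepancy from quantum communication.* arXiv:2110.10099, 2021.

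[8] L. Liberti, P.-L. Poirion and K. Vu. *Random projections for conic programs.* Linear Algebra Appl. 626 (2021).

[9] P.-L. Poirion, B. F. Lourenço and A. Takeda. *Random projection of linear and semidefinite problem with linear inequalities.* arXiv:2007.00242, version of July 2020.

[10] W. Swartworth and D. P. Woodruff. *Optimal eigenvalue approximation via sketching.* arXiv:2304.09281, 2023.

[11] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[12] K. Vu, L. Liberti, P.-L. Poirion, M. Roland and A. Takeda. *Rank transitions in randomly projected linear programs.* arXiv:2612.27399, 2026.

[13] K. Vu, P.-L. Poirion and L. Liberti. *Random projections for linear programming.* Math. Oper. Res. 43 (2018).

[14] S. Zhou. *Sparse Hanson–Wright inequalities for subgaussian quadratic forms.* arXiv:1510.05517, 2015.
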